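\documentclass{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The exact threshold for certifiably optimal\\ noise-robust $k$-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much structure a noisy dataset must have before an efficient algorithm can \emph{prove} that a clustering of it is optimal. We study the $k$-means and $k$-median objectives with centers chosen from the data, regularised so that any point may be discarded for a fixed penalty. Structure is measured by $\alpha$-perturbation resilience. An algorithm is certifying if it solves every $\alpha$-resilient instance and never returns a suboptimal solution on any instance. To our knowledge, no efficient certifying algorithm has been published for either objective and any constant $\alpha$, even without noise.

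We determine the exact threshold. For both objectives it is the tribonacci constant $\tau=1.8392\ldots$, the real root of $\tau^3=\tau^2+\tau+1$. For every $\alpha>\tau$ we give a deterministic polynomial-time certifying algorithm. It works in every metric space, for any number of clusters, any cluster sizes and any number of noisy points. For every $\alpha<\tau$ no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$, and so no efficiently solvable relaxation is tight on all $\alpha$-resilient instances. Below $\tau$, short certificates of optimality do not exist in general unless $\mathrm{NP}=\mathrm{coNP}$.
\end{abstract}

\section{Introduction}
Real datasets usually contain points that belong to no cluster, and a few such points can move the optimum of a center-based objective a long way. Kushagra, Yu and Ben-David \cite{KYB17} address this by regularisation: the algorithm may discard any point at a price $\lambda$. They show that the regularised $k$-means objective is NP-hard. They also show that its SDP and LP relaxations are tight when the data consists of well-separated balls and a limited amount of noise.

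A tight relaxation does two things. It finds the clustering, and its dual solution proves that the clustering is optimal. The second matters because the user does not know whether the data is clusterable. Without a proof, a run that succeeded cannot be told apart from a run that failed \cite{ABC15,Ben15}. The known guarantees of this kind rely on a generative model, on balanced clusters, or on a spectral condition. For example, the distribution-free guarantee of \cite{KYB17} needs a separation of order $\sqrt k$, even for clusters of equal size. This leaves a basic question. How clusterable must the data be for \emph{some} efficient method to certify the optimum?

We answer this question for a standard distribution-free notion of clusterability. An instance is \emph{$\alpha$-perturbation resilient} if its optimal clustering survives every change of the distances by a factor of at most $\alpha$ \cite{BL12,ABS12,AMM17}. We call an algorithm \emph{$\alpha$-certifying} if it solves all such instances, and on any other instance either returns an optimal solution or reports that the instance is not resilient. Let
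\[
\tau=1.839286\ldots \quad\text{be the positive solution of}\quad \frac1\tau+\frac1{\tau^2}+\frac1{\tau^3}=1 .
\]

For every $\alpha>\tau$ we give a polynomial-time $\alpha$-certifying algorithm for regularised $k$-means and $k$-median (Thm.~\ref{thm:main}). The choice $\lambda=\infty$ gives the usual objectives. The certificate is simple. Given a clustering, divide all distances between different clusters by $\alpha$, and check that no exchange of a constant number of centers then beats it. Every clustering that passes this local test is globally optimal (Thm.~\ref{thm:sound}), and the optimum of a resilient instance always passes (Thm.~\ref{thm:complete}). We find a clustering that passes by solving polynomially many linear programs.

We also prove that $\tau$ is best possible. For $\alpha<\tau$, it is NP-hard to decide whether a given clustering is the optimum of an $\alpha$-resilient instance or is not optimal at all (Thm.~\ref{thm:hard}). This rules out certifying algorithms, tight relaxations and dual certificates of every form. The threshold is the same for $k$-means and $k$-median, and it is the same with and without the option of discarding noise.

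Three limits of the result should be noted. As in \cite{AMM17,CG18}, and unlike in \cite{KYB17}, centers are data points. The lower bound concerns certification, and does not exclude algorithms that may err silently on instances that are not resilient. Finally, the exponent in our running time grows as $\alpha$ approaches $\tau$, and we make no claim of practical efficiency.

\subsection{Related Work}
Perturbation resilience is due to Bilu and Linial \cite{BL12}. Exact algorithms for center-based clustering were given for $\alpha\ge3$ by Awasthi, Blum and Sheffet \cite{ABS12}, for $\alpha\ge1+\sqrt2$ by Balcan and Liang \cite{BaL16}, and for $\alpha\ge2$ by Angelidakis, Makarychev and Makarychev \cite{AMM17}. The last result needs resilience only against perturbations that are metrics, which is the weaker assumption that we use too. Chekuri and Gupta \cite{CG18} extended it to a fixed budget of outliers. None of these algorithms certifies its output \cite{CG18,Ang18}. The factor $2$ is optimal for $k$-center unless $\mathrm{NP}=\mathrm{RP}$ \cite{BHW20}. It is also optimal for $k$-median if one assumes only center proximity \cite{BR14}, so our analysis has to use more than that property.

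Certifying algorithms were introduced by Makarychev, Makarychev and Vijayaraghavan \cite{MMV14} for cut problems. They call them \emph{robust}, a word that we keep for robustness to noise. Chekuri and Gupta \cite{CG18} obtained one for $k$-center at $\alpha=2$ by proving that its LP is integral. They asked whether the $k$-median and $k$-means LPs are integral for some constant $\alpha$, and Angelidakis \cite{Ang18} gave resilient instances on which the $k$-median LP is not. We do not analyse those LPs. We determine what the best possible method can certify. The \emph{certified} algorithms of \cite{MM20} are a different notion, since their output is optimal for some perturbation of the input and need not be optimal for the input itself.

For Euclidean $k$-means, dual certificates were constructed under the stochastic ball model in \cite{ABC15,IMPV17,KYB17} and under a spectral proximity condition in \cite{LLLSW20}. Treating the garbage cluster as a center equidistant from all points goes back to Dav\'e \cite{Dav91}. Its robustness was studied in \cite{BH14,KYB17}.

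Cohen-Addad and Schwiegelshohn \cite{CS17} showed that local search solves $k$-median for $\alpha>3$ when perturbations also preserve the centers. Our test is analysed by grouping centers into swaps as in \cite{AGK04,GT08}. Our LP is a Sherali--Adams relaxation \cite{SA90}, and we analyse it by conditioning, in the spirit of \cite{BRS11}. The lower bound uses a direct product to obtain expansion, as in \cite{Mos14}, and constraints at geometrically growing scales, as in the hardness of unique coverage \cite{DFHS08}.

\section{Preliminaries and definition}
\label{sec:pre}

An \emph{instance} consists of a finite metric space $(\mc X,d)$ with rational distances, positive integer multiplicities $w(x)$, an integer $1\le k<|\mc X|$, and a radius $\rho$ that is a positive rational or $\infty$. We fix $p\in\{1,2\}$. The case $p=2$ is $k$-means and the case $p=1$ is $k$-median.

\subsection{Regularised objective}
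We add a \emph{noise prototype} $\bot$ with $d(x,\bot)=\rho$ for all $x\in\mc X$. For $S\subseteq\mc X$ we write $S^+=S\cup\{\bot\}$. If $\rho=\infty$, the prototype is omitted everywhere. Note that $d(x,h)\le d(x,y)+d(y,h)$ for all $x,y\in\mc X$ and $h\in\mc X^+$.

\begin{definition}[Regularised objective]
A \emph{solution} is a map $\sigma:\mc X\to\mc X^+$ that takes at most $k$ values in $\mc X$. These values are its \emph{centers}. Its cost is
\[
\cost(\sigma)=\sum_{x\in\mc X}b(x,\sigma(x)),\qquad\text{where } b(x,h)=w(x)\,d(x,h)^p .
\]
The \emph{clustering} of $\sigma$ consists of the noise cluster $\sigma^{-1}(\bot)$ and the partition of the remaining points by the value of $\sigma$.
\end{definition}

Thus a discarded point pays $\lambda=\rho^p$. A solution is \emph{proper} if it has exactly $k$ centers and maps each of them to itself. Since $k<|\mc X|$, every optimal solution is proper.

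\subsection{Perturbation resilience}
\begin{definition}[$\alpha$-resilient]
An \emph{$\alpha$-perturbation} is a function $d'$ on $\mc X\times\mc X^+$ with $d/\alpha\le d'\le d$ that is a metric on $\mc X$ and satisfies $d'(x,\bot)\le d'(x,y)+d'(y,\bot)$. An instance is \emph{$\alpha$-resilient} if all optimal solutions under all $\alpha$-perturbations have the same clustering.
\end{definition}

For $\rho=\infty$ this is the metric perturbation resilience of \cite{AMM17}. For finite $\rho$, distances to the noise prototype are perturbed like distances to any other center. The optimal centers are allowed to change.

\subsection{Certifying algorithms}
\begin{definition}[$\alpha$-certifying \cite{MMV14}]
An algorithm is \emph{$\alpha$-certifying} if on every instance it either returns an optimal solution or correctly reports that the instance is not $\alpha$-resilient.
\end{definition}

Resilience for $\alpha$ implies resilience for all smaller values. Hence it suffices to prove our results for rational $\alpha$, and we assume throughout that $\alpha$ is rational.

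\section{Hardness of certification below $\tau$}
\label{sec:hard}

We begin with the lower bound, because its construction shows where $\tau$ comes from. The full proof is in \S\ref{a:hard}.

\begin{theorem}
\label{thm:hard}
Let $p\in\{1,2\}$ and $1\le\alpha<\tau$. There is a polynomial-time reduction that maps a 3SAT formula to an instance with $\rho=\infty$ and polynomially bounded multiplicities, together with a solution $o$, such that the following hold.
\begin{enumerate}[nolistsep]
\item If the formula is satisfiable, then $o$ is not optimal.
\item Otherwise $o$ is the only optimal solution under every function $d'$ with $d/\alpha\le d'\le d$. In particular, the instance is $\alpha$-resilient.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The solution $o$ has many stars of radius $1$, and one more cluster around a hub. The hub's cluster contains light \emph{helper} points, each at distance $\alpha$ from some leaves of the stars. A helper is then at distance $1+\alpha$ from some star centers, so resilience allows it to be almost $(1+\alpha)/\alpha$ from the hub.

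Suppose that we close a star. Its leaves travel almost $\alpha+1+1/\alpha$ to the hub, and a perturbation can divide this by $\alpha$. On the other hand, if a few helpers happen to cover the leaves of many stars, those leaves travel only $\alpha$, with no perturbation. Such a cover saves more than any perturbation does when
\[
\alpha<\frac1\alpha\Big(\alpha+1+\frac1\alpha\Big),
\]
that is, when $\alpha<\tau$. We set the value of a freed center between the two costs. We then show that it is NP-hard to tell whether such a cover exists or nothing close to one exists.
\end{proof}

\begin{corollary}
\label{cor:hard}
Let $p\in\{1,2\}$ and $1\le\alpha<\tau$.
\begin{enumerate}[nolistsep]
\item Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $\alpha$-certifying algorithm.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable lower bound on the optimal cost is tight on all $\alpha$-resilient instances.
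\item Unless $\mathrm{NP}=\mathrm{coNP}$, there is no polynomial-time verifier that accepts only optimal solutions and accepts an optimum of each $\alpha$-resilient instance with some certificate of polynomial length.
\end{enumerate}
\end{corollary}

\begin{proof}
The formula in Thm.~\ref{thm:hard} is unsatisfiable exactly when, respectively, the algorithm returns $o$, the lower bound equals $\cost(o)$, or $o$ has an accepted certificate.
\end{proof}

\section{The certifying LP-based algorithm}
\label{sec:alg}

From now on $\alpha>\tau$. We describe the certificate in \S\ref{sec:test} and the search for a clustering in \S\ref{sec:lp}. The guarantees are stated in \S\ref{sec:guarantees}. Put
\[
\theta=\frac1\alpha+\frac1{\alpha^2}+\frac1{\alpha^3}<1 .
\]
Let $r$ be the least positive integer with $(1+1/r)^3\,\theta\le1$, and let
\[
\eta=1/r,\qquad R=16r^2,\qquad \kappa=R^2+4R .
\]

\subsection{The optimality test}
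\label{sec:test}
Let $o$ be a proper solution with center set $O$, and set $o(\bot)=\bot$. For $x\in\mc X$ and $h\in\mc X^+$, we say that $h$ is \emph{foreign} to $x$ if $o(h)\ne o(x)$. Define the \emph{discounted cost} $u$ and the function $\Psi$ by
\begin{equation}
\label{eqn:psi}
u(x,h)=\begin{cases}\alpha^{-p}\,b(x,h)&\text{if $h$ is foreign to $x$,}\\ b(x,h)&\text{otherwise,}\end{cases}
\qquad\quad
\Psi(S)=\sum_{x\in\mc X}\min_{h\in S^+}u(x,h)-\cost(o).
\end{equation}

\begin{definition}[The test]
A proper solution $o$ \emph{passes the test} if $\Psi(S)\ge0$ for all nonempty $S\subseteq\mc X$ with $|S|\le k$ and $|O\setminus S|\le r$.
\end{definition}

There are only $|\mc X|^{O(r)}$ such sets, so the test runs in polynomial time.

\subsection{The LP-based algorithm}
\label{sec:lp}
Our LP has a probability distribution over the maps $\sigma:Y\to\mc X^+$ for each $Y\subseteq\mc X$ with $|Y|\le r+2$. These distributions must have consistent marginals. We write $\Pr$ and $\E$ for probabilities and expectations under them. For $K\subseteq\mc X$, the program is
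\begin{equation}
\label{eqn:lp}
\textbf{LP}(K)\quad
\begin{cases}
\min &\sum_{x}\E\, b(x,\sigma(x))\\
\text{s.t.} &\Pr[\sigma(x)=h,\ \sigma(h)\ne h]=0\quad\text{for all }x,h\in\mc X\\
&\sum_{h\in\mc X}\Pr[\sigma(h)=h]\le k\\
&\Pr[\sigma(c)=c]=1\quad\text{for all }c\in K .
\end{cases}
\end{equation}
The \emph{row} of a point $x$ is the vector $(\Pr[\sigma(x)=h])_{h\in\mc X^+}$.

\begin{algorithm}[t]
\caption{Certifying regularised $k$-means and $k$-median}
\label{alg:main}
\textbf{Input: }an instance $(\mc X,d,w,k,\rho)$.\\
\textbf{Output: }an optimal solution, or ``not $\alpha$-resilient''.

If $k<3R$, try all center sets and return an optimal solution.\\
For each $K\subseteq\mc X$ with $|K|\le\min(k,\kappa)$:
\begin{itemize}[nolistsep]
\item[] Compute an optimal solution of LP$(K)$.
\item[] Discard the points $x$ with $\Pr[\sigma(x)=\bot]=1$. Group the other points by equality of their rows.
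\item[] If there are exactly $k$ groups, give each group its best center from within the group, and return the resulting solution if it passes the test.
\end{itemize}
Report ``not $\alpha$-resilient''.
\end{algorithm}

\subsection{Robustness guarantees}
\label{sec:guarantees}

Our first guarantee makes no assumption about the data.

\begin{theorem}[Soundness]
\label{thm:sound}
On every instance, a proper solution that passes the test is optimal.
\end{theorem}

The next two show that on resilient data a passing solution exists and is found.

\begin{theorem}[Completeness]
\label{thm:complete}
Let $o$ be an optimal solution of an $\alpha$-resilient instance. Then $\Psi(S)\ge0$ for all nonempty $S\subseteq\mc X$ with $|S|\le k$. In particular, $o$ passes the test.
\end{theorem}

\begin{theorem}[Tightness]
\label{thm:lp}
For every $\alpha$-resilient instance with $k\ge3R$, there is a set $K$ with $|K|\le\min(k,\kappa)$ such that every optimal solution of LP$(K)$ has the following properties. The points with $\Pr[\sigma(x)=\bot]=1$ are exactly those of the optimal noise cluster. Two other points have equal rows if and only if they lie in the same optimal cluster.
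\end{theorem}

Together they give the counterpart of Cor.~\ref{cor:hard}.

\begin{theorem}
\label{thm:main}
Let $p\in\{1,2\}$ and $\alpha>\tau$. Alg.~\ref{alg:main} is a deterministic polynomial-time $\alpha$-certifying algorithm for the regularised objective, for every $\rho\le\infty$. If $\alpha=\tau+\epsilon$ with $\epsilon\le1$, its running time is $|\mc X|^{O(\epsilon^{-4})}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:sound}, every returned solution is optimal. Suppose that the instance is $\alpha$-resilient and $k\ge3R$. For the set $K$ of Thm.~\ref{thm:lp}, the algorithm builds the optimal clustering with its best centers. This solution passes the test by Thm.~\ref{thm:complete}. Finally, $1-\theta=\Omega(\epsilon)$, so $r=O(1/\epsilon)$ and $\kappa=O(\epsilon^{-4})$.
\end{proof}

In the terms of \cite{BH14,KYB17}, the output is $0$-robust relative to exact clustering of the clean points. There is no bound on the number of noisy points.

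\begin{corollary}
Let $\mc X=\mc I\cup\mc N$ be $\alpha$-resilient with $\alpha>\tau$, where $\mc N$ is the optimal noise cluster and $\mc I=\mc X\setminus\mc N$. Then Alg.~\ref{alg:main} discards exactly $\mc N$, and it partitions $\mc I$ according to the unique optimal clustering of $\mc I$ for the non-regularised objective.
\end{corollary}

\begin{proof}
Any solution on $\mc I$ extends to $\mc X$ by discarding $\mc N$, at a fixed extra cost. So an optimal solution on $\mc I$ extends to an optimal solution on $\mc X$, whose clustering is unique.
\end{proof}

Thms.~\ref{thm:sound} and~\ref{thm:lp} rest on one inequality (Lemma~\ref{lem:key}). Suppose that a competing solution sends $x$ to a foreign point $h$. Then the discounted cost of sending $x$ to the center $o(h)$ is at most $\theta$ times the sum of two quantities: what the competitor pays for $x$, and what $x$ would gain under the discount if $h$ were opened. For the test, we add this inequality over a family of swaps. For the LP, we let $K$ contain the centers that are cheapest to close. All other centers can then be traded at a single price, and a short sequence of conditionings shows that the LP gains nothing by trading them. The proofs are in \S\ref{a:test} and \S\ref{a:lp}.

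\section{Conclusion}
The optimal $k$-means or $k$-median clustering of $\alpha$-resilient data can be found and certified in polynomial time when $\alpha>\tau$. Unless $\mathrm P=\mathrm{NP}$, this is impossible when $\alpha<\tau$. Allowing points to be discarded as noise does not move the threshold. We have not treated the case $\alpha=\tau$. Our hard instances are not Euclidean, so the threshold for Euclidean data may be smaller. It would also be useful to have a certificate at some constant $\alpha$ that can be checked in near-linear time.

\appendix
\section{Proof of theorems and lemmas}

\subsection{Hardness of certification}
\label{a:hard}

The notation of this subsection is local to it. A \emph{covering system} consists of a set $\mc C$ of disjoint \emph{blocks} of $D$ \emph{clients} each, a set $\mc G$ of \emph{helpers}, and a relation that says which helpers \emph{cover} which clients.

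\begin{lemma}
\label{lem:cover}
Let $1/\epsilon$ be a positive integer. There is a polynomial-time reduction from 3SAT to covering systems with $D\ge1/\epsilon$ such that the following hold.
\begin{enumerate}[nolistsep]
\item If the formula is satisfiable, there are a nonempty $A\subseteq\mc C$ and $B\subseteq\mc G$ with $|B|=\epsilon|A|$ such that $B$ covers all clients in the blocks of $A$.
\item Otherwise, for all $A\subseteq\mc C$ and $B\subseteq\mc G$, the set $B$ covers at most $\epsilon D(|A|+|B|)$ clients in the blocks of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
L=\frac{12}{\epsilon^3},\qquad \ell=\frac{3\cdot2^L}{\epsilon^2},\qquad \zeta=\frac{\epsilon^4}{12},\qquad M=\frac{2\ell}{\zeta},\qquad \delta=\frac{\zeta^2}{2\ell^2}.
\]
Take the label cover instance $(U,V,E,\pi)$ given by Thm.~\ref{thm:lc} for this $\delta$. Let $\mc H$ be the set of all maps $\Sigma_V\to\mathbb Z_{2^L}$. Put $N_0=|V||\mc H|L$, $N_1=|U|^M$ and $N=N_0N_1$.

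\medskip\noindent\emph{Construction.}
\begin{itemize}[nolistsep]
\item There are $N$ \emph{variables}, namely $N_0$ copies of each tuple in $U^M$. We write $y_j$ for the $j$-th coordinate of the variable $y$. A helper is a pair $(y,\bar a)$ with $\bar a\in\Sigma_U^M$.
\item There are $N/\epsilon$ \emph{constraints}, namely $N_1/\epsilon$ copies of each triple $(v,H,i)\in V\times\mc H\times[L]$. Such a constraint has $2^i$ blocks, one for each $z\in\mathbb Z_{2^i}$.
\item Each of these blocks has one client for each triple $(e,j,y)$, where $e=(u,v)$ is an edge at $v$, $j\in[M]$, and $y$ is a variable with $y_j=u$. This client is covered by the helpers $(y,\bar a)$ with $H(\pi_e(\bar a_j))\equiv z\pmod{2^i}$.
\end{itemize}
The system has polynomial size. By regularity, all blocks have the same size $D\ge M\ge1/\epsilon$.

\medskip\noindent\emph{Satisfiable formulas.}
Take a labelling that satisfies all edges. For each variable, put in $B$ the helper that carries the labels of its coordinates. For each constraint $(v,H,i)$, put in $A$ the block whose $z$ is the image under $H$ of the label of $v$, reduced modulo $2^i$. Then $|B|=N=\epsilon|A|$, and $B$ covers all clients of $A$.

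\medskip\noindent\emph{Unsatisfiable formulas.}
Fix $B$ and let $\beta=|B|/N$. Each variable $y$ has the list $\{\bar a:(y,\bar a)\in B\}$, and these lists have average size $\beta$. Call $y$ \emph{long} if its list has more than $\ell$ elements. Let $B_y$ be the list of $y$ if $y$ is not long, and let $B_y=\emptyset$ otherwise. For $v\in V$, choose a triple $(e,j,y)$ at $v$ uniformly, and define
\[
t_v=\Pr[y\text{ is long}],\quad n_v=\E|B_y|,\quad m_v(a)=\Pr[\exists\,\bar a\in B_y:\ \pi_e(\bar a_j)=a],\quad q_v=\sum_{a\in\Sigma_V}m_v(a)^2 .
\]
We have $\sum_am_v(a)\le n_v\le\ell$. If $v$ is uniform, then so is $y$. Hence $\E_vt_v\le\beta/\ell$ and $\beta':=\E_vn_v\le\beta$. We claim that
\begin{equation}
\label{eqn:collision}
\E_vq_v\le\zeta\beta' .
\end{equation}

Suppose first that $\beta'\ge\zeta/2$. Label each $v$ by a maximiser of $m_v$. To label $u\in U$, choose uniformly an index $j$, a variable $y$ with $y_j=u$, and an element $\bar a\in B_y$, and use $\bar a_j$. (If $B_y$ is empty, use any label.) The expected fraction of satisfied edges is at least $\E_v\max_am_v(a)/\ell$, and it is at most $\delta$. Therefore
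\[
\E_vq_v\le\ell\,\E_v\max_am_v(a)\le\ell^2\delta=\zeta^2/2\le\zeta\beta'.
\]

Suppose next that $\beta'<\zeta/2$. For $\bar u\in U^M$, let $f(\bar u)\in[0,\ell]$ be the average of $|B_y|$ over the copies $y$ of $\bar u$. Let $f_j(u)=\E[f(\bar u)\mid\bar u_j=u]$ for uniform $\bar u$. The functions $f_j(\bar u_j)-\beta'$ are the projections of $f-\beta'$ onto mutually orthogonal subspaces. So $\sum_j\Var f_j\le\Var f\le\ell\beta'$. The number $n_v$ is the average of $f_j(u)$ over all $j$ and all edges $(u,v)$ at $v$. By Jensen's inequality and regularity, $\Var_v n_v\le\ell\beta'/M=\zeta\beta'/2$. Therefore
\[
\E_vq_v\le\E_vn_v^2\le\beta'^2+\zeta\beta'/2\le\zeta\beta'.
\]
This proves \eqref{eqn:collision}.

Now consider the block $z$ of a constraint $(v,H,i)$. Let $Y$ be the sum of $m_v(a)$ over all $a$ with $H(a)\equiv z\pmod{2^i}$. The covered fraction of the block is at most $\min(1,t_v+Y)$, and hence at most $\epsilon+t_v+\one[Y>\epsilon]$. Call $t_v+\one[Y>\epsilon]$ the \emph{excess} of the block.

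For uniform $H$, we have $\E Y\le n_v/2^i$ and $\Var Y\le q_v/2^i$. If $2^i\ge2n_v/\epsilon$, then by Chebyshev's inequality the expected number of $z$ with $Y>\epsilon$ is at most $4q_v/\epsilon^2$. Over the remaining values of $i$, the sum of $2^i$ is at most $4n_v/\epsilon$. So the total excess of the blocks of a uniformly random constraint has expectation at most
\[
\E_v\Big[2^Lt_v+\frac{4q_v}{\epsilon^2}+\frac{4n_v}{\epsilon L}\Big]\le\Big(\frac{2^L}{\ell}+\frac{4\zeta}{\epsilon^2}+\frac4{\epsilon L}\Big)\beta=\epsilon^2\beta .
\]
There are $N/\epsilon$ constraints, so the total excess of all blocks is at most $\epsilon|B|$. Summing over the blocks of $A$ gives the second statement.
\end{proof}

We now prove Thm.~\ref{thm:hard}. The statement becomes stronger as $\alpha$ grows, so we may assume that $1.8\le\alpha<\tau$.

\subsubsection*{The clustering instance}
Since $\alpha<\tau$, we can choose a rational $s$ with $\alpha^2-\alpha<s<1+1/\alpha$. Then $1<s<\alpha<2$. Put
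\[
F=\alpha+s>\alpha^2,\qquad \Phi=(F/\alpha)^p-1>\alpha^p-1 .
\]
Choose a rational $\xi$ with $\alpha^p-1<\xi<\Phi$, and let $\gamma=\min\{\Phi-\xi,\ (2/\alpha)^p-1\}>0$. Apply Lemma~\ref{lem:cover} with $\epsilon$ so small that
\begin{equation}
\label{eqn:eps}
\alpha^p-1+\epsilon<(1-\epsilon)\xi\qquad\text{and}\qquad(3\Phi+4)\epsilon<\gamma .
\end{equation}

The points are the clients, the helpers, one \emph{root} for each block, one \emph{hub}, and $|\mc C|$ \emph{pendants}. The metric is the shortest path metric of the following edges.
\begin{center}
\begin{tabular}{lc}
\hline
Edge & Length\\ \hline
a client and the root of its block & $1$\\
a client and a helper that covers it & $\alpha$\\
a client and the hub & $F$\\
a helper and the hub & $s$\\
a pendant and the hub & $1$\\ \hline
\end{tabular}
\end{center}
Since $s<\alpha$ and $2+\alpha>F$, the distances have these properties.
\begin{enumerate}[nolistsep,label=(D\arabic*)]
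\item A client is at distance $1$ from its root, $\alpha$ from the helpers that cover it, and $2$ from the other clients of its block. It is at distance at least $F$ from all other points.
\item A helper is at distance $s$ from the hub and at least $1+\alpha$ from every root.
\item A pendant is at distance $1$ from the hub and at least $2$ from all other points.
\end{enumerate}

Let $k=|\mc C|+1$. The centers of $o$ are the roots and the hub. It sends clients to their roots, and helpers and pendants to the hub.

Choose the least integer $W\ge9(|\mc G|+1)$ for which $\xi W$ is an integer. Roots and helpers have multiplicity $1$, clients have multiplicity $W$, and pendants have multiplicity $\xi WD$. The hub has multiplicity $\lfloor\alpha^p\cost(o)\rfloor+1$. This is well defined because the hub contributes nothing to $\cost(o)$. All multiplicities are polynomially bounded.

\subsubsection*{Satisfiable formulas}
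Take $A$ and $B$ from Lemma~\ref{lem:cover}. Close the roots of $A$, and open $B$ and $(1-\epsilon)|A|$ pendants. Each client of $A$ now pays at most $W\alpha^p$. Each closed root pays at most $(1+\alpha)^p\le W\le\epsilon WD$. So the cost changes by at most
\[
|A|WD\big(\alpha^p-1+\epsilon-(1-\epsilon)\xi\big),
\]
which is negative by \eqref{eqn:eps}. Hence $o$ is not optimal.

\subsubsection*{Unsatisfiable formulas}
Let $\sigma\ne o$ be a solution with center set $S$. Under any $d'$ with $d/\alpha\le d'\le d$, the cost of $\sigma$ minus the cost of $o$ is at least
\[
\Delta=\sum_{x:\ \sigma(x)\ne o(x)}w(x)\Big(\big(d(x,\sigma(x))/\alpha\big)^p-d(x,o(x))^p\Big).
\]
We show that $\Delta>0$. If $\sigma$ moves the hub, then the hub's term exceeds $\cost(o)$, while the other terms add up to at least $-\cost(o)$. So assume that $\sigma$ maps the hub to itself. If $S$ contains only roots and the hub, then every term is positive by (D1)--(D3).

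Otherwise, let $A$ be the set of blocks whose root is not in $S$. The number of clients, helpers and pendants in $S$ is at least $1$ and at most $|A|$. Let $A_1$ be the set of blocks of $A$ that have a client in $S$, and let $A_0=A\setminus A_1$. We bound the terms of $\Delta$ by type.
\begin{itemize}[nolistsep]
\item Roots contribute at least $0$. Helpers together contribute at least $-|\mc G|s^p\ge-W\ge-\epsilon WD|A|$.
\item By (D3), only pendants in $S$ have negative terms. There are at most $|A|-|A_1|=|A_0|$ of them. So pendants contribute at least $-\xi WD|A_0|$.
\item Call a client \emph{exceptional} if it is in $S$, or if it lies in a block of $A$ and is covered by a helper in $S$. By Lemma~\ref{lem:cover}, there are at most $2\epsilon D|A|+|A|\le3\epsilon D|A|$ exceptional clients. By (D1), any other client contributes at least $\Phi W$ if its block is in $A_0$, at least $\gamma W$ if its block is in $A_1$, and at least $0$ otherwise. An exceptional client contributes at least $-W$, so it falls short of these bounds by at most $(\Phi+1)W$.
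\end{itemize}
Adding up and using \eqref{eqn:eps},
\[
\frac{\Delta}{WD}\ge(\Phi-\xi)|A_0|+\gamma|A_1|-(3\Phi+4)\epsilon|A|\ge\big(\gamma-(3\Phi+4)\epsilon\big)|A|>0 .
\]
This proves Thm.~\ref{thm:hard}.\qed

\subsection{Correctness of the optimality test}
\label{a:test}

\subsubsection*{Resilient optima pass the test}
\begin{proof}[Proof of Thm.~\ref{thm:complete}]
As in \cite{AMM17}, we shorten some edges and take shortest paths. Form a directed graph with an arc from each $x\in\mc X$ to each $h\in\mc X^+$. The arc has length $d(x,h)/\alpha$ if $h$ is foreign to $x$, and length $d(x,h)$ otherwise. No arc leaves $\bot$. Let $d'$ be the shortest path distance. Then $d'$ is an $\alpha$-perturbation, and $w(x)d'(x,h)^p\le u(x,h)$.

Let $o'$ be an optimal solution under $d'$. It is proper and has the same clustering as $o$, so $o'(x)$ is never foreign to $x$. If $x,y\in\mc X$ lie in different clusters, then
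\begin{equation}
\label{eqn:strict}
d'(x,o'(x))<d'(x,o'(y)).
\end{equation}
Otherwise, sending $x$ to $o'(y)$ would give an optimal solution with a different clustering.

Suppose that a shortest path from $x$ to $o'(x)$ visits a point $y\in\mc X$ of another cluster. Applying \eqref{eqn:strict} twice gives
\[
d'(x,o'(x))=d'(x,y)+d'(y,o'(x))>d'(x,y)+d'(y,o'(y))\ge d'(x,o'(y))>d'(x,o'(x)),
\]
which is a contradiction. So the path uses no shortened arc, and $d'(x,o'(x))=d(x,o'(x))$. The optimal cost under $d'$ is therefore $\cost(o')\ge\cost(o)$. For $|S|\le k$ we conclude that
\[
\sum_x\min_{h\in S^+}u(x,h)\ge\sum_x\min_{h\in S^+}w(x)d'(x,h)^p\ge\cost(o).\qedhere
\]
\end{proof}

\subsubsection*{The key inequality}
For the rest of this appendix, $o$ is a proper solution with center set $O$ and $\Psi(O)\ge0$. For $c\in O^+$, let $C_c=\{x\in\mc X:o(x)=c\}$. Define the current cost of $x$ and its \emph{gain} from $h$ by
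\[
a_x=b(x,o(x)),\qquad g(x,h)=\max\{0,\ a_x-u(x,h)\}.
\]
Since $b\ge u$, we always have
\begin{equation}
\label{eqn:trivial}
b(x,h)+g(x,h)\ge a_x .
\end{equation}
The term of $x$ in $\Psi(O)$ is at most $a_x$. So $\Psi(O)\ge0$ forces $\alpha$-center proximity:
\begin{equation}
\label{eqn:prox}
u(x,c)\ge a_x\quad\text{and}\quad g(x,c)=0\qquad\text{for all }x\in\mc X,\ c\in O^+ .
\end{equation}

\begin{lemma}
\label{lem:key}
If $h\in\mc X^+$ is foreign to $x$, then $a_x\le u(x,o(h))\le\theta\,\big(b(x,h)+g(x,h)\big)$.
\end{lemma}

\begin{proof}
The first inequality is \eqref{eqn:prox}. Let $s=d(x,o(x))$ and $t=d(x,h)$. If $h\in\mc X$, then \eqref{eqn:prox} for the point $h$ gives $d(h,o(h))\le d(h,o(x))/\alpha\le(s+t)/\alpha$. Hence $d(x,o(h))\le t+(s+t)/\alpha$. This also holds for $h=\bot$, where $d(x,o(h))=t$. Thus
\[
\frac{d(x,o(h))}{\alpha}\le\Big(\frac1\alpha+\frac1{\alpha^2}\Big)t+\frac1{\alpha^3}(\alpha s).
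\]
The two coefficients add up to $\theta\le1$. By convexity,
\[
\Big(\frac{d(x,o(h))}{\alpha}\Big)^p\le\Big(\frac1\alpha+\frac1{\alpha^2}\Big)t^p+\frac{(\alpha s)^p}{\alpha^3}=\theta t^p+\alpha^{p-3}\big(s^p-(t/\alpha)^p\big).
\]
Multiplying by $w(x)$ gives $u(x,o(h))\le\theta\, b(x,h)+\alpha^{p-3}g(x,h)$. Finally, $\alpha^{p-3}\le1/\alpha\le\theta$.
\end{proof}

\subsubsection*{Solutions that pass the test are optimal}
\begin{proof}[Proof of Thm.~\ref{thm:sound}]
Let $o$ pass the test. Then $\Psi(O)\ge0$, so the facts above apply. Let $\sigma$ be any solution, with center set $S^*$. Write $b_x=b(x,\sigma(x))$ and $g_x=g(x,\sigma(x))$, and define
\[
\ell_x=\begin{cases}\theta(b_x+g_x)-a_x&\text{if $\sigma(x)$ is foreign to $x$,}\\ b_x+g_x-a_x&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:key} and \eqref{eqn:trivial}, $0\le\ell_x\le b_x+g_x-a_x$. We also have
\begin{equation}
\label{eqn:direct}
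u(x,\sigma(x))-a_x\le\ell_x-g_x .
\end{equation}
This is an equality if $\sigma(x)$ is not foreign. If it is foreign, then $u(x,\sigma(x))+g_x=\max\{\alpha^{-p}b_x,\ a_x\}$, and both terms are at most $\theta(b_x+g_x)$.

For $c\in O^+$ let $T_c=S^*\cap C_c$. For $A\subseteq O$ and $T\subseteq S^*$, put
\[
\mathrm{Loss}(A)=\sum_{x:\ o(x)\in A}\ell_x,\qquad \mathrm{Gain}(T)=\sum_{x:\ \sigma(x)\in T}g_x .
\]
We claim that
\begin{equation}
\label{eqn:swap}
\mathrm{Gain}(T)\le\mathrm{Loss}(A)\qquad\text{whenever }|T|=|A|\le r\text{ and }T_c\subseteq T\text{ for all }c\in A .
\end{equation}
To see this, let $S=(O\setminus A)\cup T$. We bound $\min_{h\in S^+}u(x,h)-a_x$ in three cases.
\begin{itemize}[nolistsep]
\item If $o(x)\notin A$, it is at most $-g_x$ when $\sigma(x)\in T$, and at most $0$ otherwise.
\item If $o(x)\in A$ and $\sigma(x)\in T$, it is at most $\ell_x-g_x$ by \eqref{eqn:direct}.
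\item If $o(x)\in A$ and $\sigma(x)\notin T$, then $o(\sigma(x))\notin A$ by the condition on $T$. So $\sigma(x)$ is foreign to $x$ and $o(\sigma(x))\in S^+$. By Lemma~\ref{lem:key}, the quantity is at most $\ell_x$.
\end{itemize}
Hence $0\le\Psi(S)\le\mathrm{Loss}(A)-\mathrm{Gain}(T)$, which proves \eqref{eqn:swap}.

Let $Z=\{c\in O:T_c=\emptyset\}$. Since $|S^*|\le|O|$, we can choose disjoint sets $Z_c\subseteq Z$ with $|Z_c|=|T_c|-1$ for $c\in O\setminus Z$, and $|Z_\bot|=|T_\bot|$.

If $c\in O\setminus Z$ and $|T_c|\le r$, then \eqref{eqn:swap} gives $\mathrm{Gain}(T_c)\le\mathrm{Loss}(\{c\})+\mathrm{Loss}(Z_c)$. If $|T_c|>r$ or $c=\bot$, then $|T_c|\le(1+\eta)|Z_c|$. In this case we average \eqref{eqn:swap} over all pairs $T=\{h\}$, $A=\{e\}$ with $h\in T_c$ and $e\in Z_c$. This gives $\mathrm{Gain}(T_c)\le(1+\eta)\mathrm{Loss}(Z_c)$.

Now add up these inequalities. Since $g_x=0$ when $\sigma(x)=\bot$, we get
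\[
\sum_xg_x\le\mathrm{Loss}(O\setminus Z)+(1+\eta)\,\mathrm{Loss}(Z).
\]
If $o(x)\in Z$, then $\sigma(x)$ is foreign to $x$, and $(1+\eta)\theta\le1$ gives $(1+\eta)\ell_x\le b_x+g_x-a_x$. So the right-hand side is at most $\sum_x(b_x+g_x-a_x)$. Cancelling the gains leaves $\cost(o)\le\cost(\sigma)$.
\end{proof}

\subsection{Tightness of the LP-based algorithm}
\label{a:lp}

We prove Thm.~\ref{thm:lp}. Let $o$ be an optimal solution of an $\alpha$-resilient instance with $k\ge3R$. By Thm.~\ref{thm:complete}, $\Psi(S)\ge0$ whenever $1\le|S|\le k$.

For $x\in\mc X$, let $s(x)$ be a nearest element of $O^+\setminus\{o(x)\}$. Put
\[
f_x=u(x,s(x))>0,\qquad \phi_x=(1+\eta)f_x\ge a_x .
\]
If $h$ is foreign to $x$, then $f_x\le u(x,o(h))$. Lemma~\ref{lem:key} and $(1+\eta)^3\theta\le1$ therefore give
\begin{equation}
\label{eqn:slack}
b(x,h)+g(x,h)\ge(1+2\eta)\phi_x\qquad\text{if $h$ is foreign to $x$.}
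\end{equation}

For $T\subseteq\mc X$, write $b(x,T)=\min_{h\in T}b(x,h)$ and $g(x,T)=\max_{h\in T}g(x,h)$, with $b(x,\emptyset)=\infty$ and $g(x,\emptyset)=0$. For $h\in\mc X$, $c\in O$ and $T\subseteq C_c$, define
\begin{gather*}
G(h)=\sum_{x\in\mc X}g(x,h),\qquad L(c)=\sum_{x\in C_c}(\phi_x-a_x),\\
V_c(T)=\sum_{x\in C_c}\big(\min\{\phi_x,b(x,T)\}-a_x\big)-\sum_{x\notin C_c}g(x,T).
\end{gather*}
These measure the gain from opening $h$, the loss from closing $c$, and the net change from replacing $c$ by $T$.

\subsubsection*{A common price for the centers}
\begin{lemma}
\label{lem:price}
There are a set $K\subseteq O$ with $|K|\le\kappa$ and a number $\Lambda\ge0$ such that:
\begin{enumerate}[nolistsep]
\item $G(h)\le\Lambda$ for all $h\in\mc X$;
\item $V_c(T\cup\{c\})\ge-|T|\Lambda$ for all $c\in O$ and $T\subseteq C_c$;
\item $V_c(T)\ge-(|T|-1)\Lambda$ for all $c\in O\setminus K$ and $T\subseteq C_c$ with $|T|\le r$.
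\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_1$ consist of the $3R$ centers with the smallest values of $L$, and let $\Lambda=\max_{e\in K_1}L(e)$. The graph on $K_1$ with arcs $e\to s(e)$ has out-degree at most one and no loops, so it is $3$-colourable. Hence there is $K_0\subseteq K_1$ with $|K_0|=R$ such that $s(e)\notin K_0$ for all $e\in K_0$. Call $c\in O$ \emph{heavy} for $e\in K_0$ if
\[
\sum_{x\in C_e:\ s(x)=c}f_x>\frac rR\sum_{x\in C_e}f_x .
\]
Each $e$ has at most $R$ heavy centers. Let $K$ consist of $K_1$, the elements $s(e)\in O$ with $e\in K_0$, and all heavy centers. Then $|K|\le3R+R+R^2=\kappa$.

We use the following observation. If $S^+$ contains $T$ and some $c'\in O^+$, then \eqref{eqn:prox} gives
\begin{equation}
\label{eqn:obs}
\min_{h\in S^+}u(x,h)\le u(x,c')-g(x,T).
\end{equation}

For the first statement, take $e\in K_0$ and $S=(O\setminus\{e\})\cup\{h\}$. Apply \eqref{eqn:obs} with $c'=s(x)$ for $x\in C_e$, and with $c'=o(x)$ for all other $x$. This gives $0\le\Psi(S)\le L(e)-G(h)\le\Lambda-G(h)$.

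The second statement follows from the first, since $V_c(T\cup\{c\})=-\sum_xg(x,T)\ge-\sum_{h\in T}G(h)$.

For the third statement with $T=\emptyset$, we have $V_c(\emptyset)=L(c)\ge\Lambda$ because $c\notin K_1$. Now let $T\ne\emptyset$. Let $A$ be a uniformly random subset of $K_0$ of size $|T|-1$, and put
\[
S=\big(O\setminus(A\cup\{c\})\big)\cup T .
\]
Then $|S|\le k$. For every $e\in K_0$ we have $s(e)\in S^+$, because $s(e)\notin K_0$ and $c\notin K$. Each point $x$ with $o(x)\in A\cup\{c\}$ gets a \emph{fallback} in $S^+\cap O^+$. This is $s(x)$ when $s(x)\notin A\cup\{c\}$. Otherwise it is chosen as follows.
\begin{itemize}
\item Let $x\in C_c$ and $s(x)=e\in A$. The fallback is $s(e)$. We have
\[
d(x,s(e))\le d(x,e)+d(e,c)\le3\,d(x,s(x)),
\]
so its discounted cost is at most $9f_x$. The event $s(x)\in A$ has probability at most $r/R=\eta/16$. Thus the expected discounted cost of the fallback of any $x\in C_c$ is at most $\phi_x$. It follows that $\E\min_{h\in S^+}u(x,h)\le\min\{\phi_x,b(x,T)\}$.
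\item Let $x\in C_e$ with $e\in A$, and let $s(x)\in A\cup\{c\}$. The fallback is again $s(e)$. We have
\[
d(x,s(e))\le d(x,e)+d(e,s(x))\le3\,d(x,s(x)),
\]
so its discounted cost is at most $9f_x$. Given $e\in A$, the event $s(x)\in A$ has probability at most $r/R$. Also, $c$ is not heavy for $e$. So, given $e\in A$, the fallbacks of all points of $C_e$ have expected total discounted cost at most $(1+16r/R)\sum_{x\in C_e}f_x=\sum_{x\in C_e}\phi_x$.
\end{itemize}
For each $x\notin C_c$, apply \eqref{eqn:obs} with its fallback, or with $o(x)$ if that is still open. We obtain
\[
0\le\E\,\Psi(S)\le V_c(T)+\E\sum_{e\in A}L(e)\le V_c(T)+(|T|-1)\Lambda .\qedhere
\]
\end{proof}

\subsubsection*{Splitting the LP objective}
Fix $K$ and $\Lambda$ as in Lemma~\ref{lem:price}, and take any feasible solution of LP$(K)$, with objective value $\mathrm{val}$. Put
\[
y_h=\Pr[\sigma(h)=h],\qquad m_c=\sum_{h\in C_c}y_h,\qquad \pi_x=\Pr[\sigma(x)\text{ is foreign to }x].
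\]
The constraints give $\Pr[\sigma(x)=h]\le y_h$ for $h\in\mc X$, and $\sum_{c\in O^+}m_c\le k$.

Let $\hat b(x,h)=\phi_x$ if $h$ is foreign to $x$, and let $\hat b(x,h)=b(x,h)$ otherwise. For $c\in O^+$ define
\[
W_c=\sum_{x\in C_c}\big(\hat b(x,\sigma(x))-a_x\big)-\sum_{x\notin C_c}g(x,\sigma(x))\,\one[\sigma(x)\in C_c].
\]
Each term depends on a single value of $\sigma$, so $\E W_c$ is well defined. By \eqref{eqn:slack}, and since $g(x,\bot)=0$,
\begin{equation}
\label{eqn:split}
\mathrm{val}-\cost(o)\ge\sum_{c\in O^+}\E W_c+2\eta\sum_x\phi_x\pi_x .
\end{equation}

By \eqref{eqn:trivial} and $\phi_x\ge a_x$, we have $W_c\ge-\sum_xg(x,\sigma(x))\one[\sigma(x)\in C_c]$. Hence $\E W_c\ge-\sum_{h\in C_c}y_hG(h)$. For $c\in K$ we have $y_c=1$ and $G(c)=0$. Therefore
\begin{equation}
\label{eqn:easy}
\E W_\bot\ge-\Lambda m_\bot,\qquad\text{and}\qquad \E W_c\ge-\Lambda(m_c-1)\ \text{ with }m_c\ge1\quad\text{for }c\in K .
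\end{equation}

\subsubsection*{Conditioning inside a cluster}
\begin{lemma}
\label{lem:cond}
For $c\in O\setminus K$, we have $\ \E W_c\ge-(1+\eta)\Lambda(m_c-1)-\eta\sum_{x\in C_c}\phi_x\pi_x$.
\end{lemma}

\begin{proof}
We reveal values of $\sigma$ on $C_c$ in $r$ steps. Let $\Pr_j$ and $\E_j$ denote conditioning on the values revealed in the first $j$ steps. For $j\le r$, they are defined for any two further values of $\sigma$. By consistency of the marginals, averaging them over the revealed values gives back $\Pr$ and $\E$.

Let $T_j$ be the set of the values revealed in the first $j$ steps that lie in $C_c$. Put
\[
q_j=\max_{x\in C_c}\Pr\nolimits_j[\sigma(x)\in C_c\setminus T_j],\qquad n_j=\sum_{h\in C_c\setminus T_j}\Pr\nolimits_j[\sigma(h)=h].
\]
In step $j+1$ we reveal $\sigma(x)$ for a point $x$ that attains $q_j$. The first LP constraint gives $\Pr_j[\sigma(x)=h]\le\Pr_j[\sigma(h)=h]$. So $q_j\le n_j$, and $\Pr_j[\sigma(h)=h]=1$ for $h\in T_j$. Consequently
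\[
\E\big[|T_j|+n_j\big]=m_c\quad(j\le r),\qquad \E|T_{j+1}|=\E|T_j|+\E q_j\quad(j<r).
\]
Hence $\sum_{j=0}^r\E q_j=\E|T_r|+\E q_r\le m_c$. Let $\delta=\min_{x\in C_c}\pi_x$. Then $q_0=1-\delta$, and so
\begin{equation}
\label{eqn:tele}
\sum_{j=1}^r\E q_j\le m_c-1+\delta .
\end{equation}

Now fix $j$ and the revealed values, and drop the index $j$ from $T$, $q$ and $n$. Write
\[
\gamma_x=\E_j\big[g(x,\sigma(x))\,\one[\sigma(x)\in C_c\setminus T]\big].
\]
The first part of Lemma~\ref{lem:price} gives $\sum_x\gamma_x\le\Lambda n$.

For $x\in C_c$, let $v_x=\min\{\phi_x,b(x,T)\}$. If $\sigma(x)\notin C_c\setminus T$, then $\hat b(x,\sigma(x))\ge v_x$. The opposite case has probability at most $q$, and there $\hat b(x,\sigma(x))\ge a_x-g(x,\sigma(x))$. Hence
\[
\E_j\,\hat b(x,\sigma(x))\ge(1-q)\,v_x+q\min\{v_x,a_x\}-\gamma_x .
\]
For $x\notin C_c$, the expected gain subtracted in $W_c$ is at most $g(x,T)+\gamma_x$. Also, $g(x,T)=g(x,T\cup\{c\})$ by \eqref{eqn:prox}. Summing over $x$ and using the other two parts of Lemma~\ref{lem:price},
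\[
\E_jW_c\ge(1-q)\,V_c(T)+q\,V_c(T\cup\{c\})-\Lambda n\ge-\Lambda\big(|T|+n-1+q\big).
\]

Average this over the revealed values and over $j=1,\ldots,r$. By \eqref{eqn:tele} and $\eta=1/r$,
\[
\E W_c\ge-\Lambda(m_c-1)-\eta\Lambda(m_c-1+\delta).
\]
Finally, $\Lambda\le V_c(\emptyset)\le\sum_{x\in C_c}\phi_x$, so $\Lambda\delta\le\sum_{x\in C_c}\phi_x\pi_x$.
\end{proof}

\subsubsection*{Putting it all together}
The lower bounds in \eqref{eqn:easy} are not positive, so they remain valid when multiplied by $1+\eta$. Substituting them and Lemma~\ref{lem:cond} into \eqref{eqn:split} gives
\[
\mathrm{val}-\cost(o)\ge(1+\eta)\Lambda\Big(k-\sum_{c\in O^+}m_c\Big)+\eta\sum_x\phi_x\pi_x\ge\eta\sum_x\phi_x\pi_x .
\]
Since $K\subseteq O$, the solution $o$ is itself feasible for LP$(K)$. As every $\phi_x$ is positive, each optimal LP solution has $\pi_x=0$ for all $x$.

Take such a solution. For $c\in O$ and $x\in C_c$,
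\[
1=\sum_{h\in C_c}\Pr[\sigma(x)=h]\le\sum_{h\in C_c}y_h=m_c .
\]
The numbers $m_c$ add up to at most $k$. So $m_c=1$ for all $c\in O$, and $m_\bot=0$. It follows that the row of every $x\in C_c$ equals $y_h$ at each $h\in C_c$ and is zero elsewhere. It also follows that every $x\in C_\bot$ has $\Pr[\sigma(x)=\bot]=1$. This proves Thm.~\ref{thm:lp}.\qed

\section{Technical lemma}

A \emph{label cover} instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labelling of $U$ by $\Sigma_U$ and of $V$ by $\Sigma_V$ satisfies the edge $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

\begin{theorem}[\cite{ALM98,Raz98}; see \cite{Fei98} for regularity]
\label{thm:lc}
For every $\delta>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ and a polynomial-time reduction from 3SAT to label cover with the following properties. All vertices of $U$ have the same degree, and so do all vertices of $V$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a $\delta$ fraction of the edges.
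\end{theorem}

\end{document}
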